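\documentclass[a4paper,11pt]{article}
\usepackage[textwidth=151mm,hcentering,vmargin={24mm,32mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{noitemsep,topsep=2pt,parsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\MSO}{\mathrm{MSO}}
\newcommand{\GMSC}{\mathrm{GMSC}}
\newcommand{\CMPA}{\mathrm{CMPA}}
\newcommand{\FCMPA}{\mathrm{FCMPA}}
\newcommand{\GNNR}{\mathrm{GNN}[\R]}
\newcommand{\GNNF}{\mathrm{GNN[F]}}
\newcommand{\ph}{\mathsf h}
\newcommand{\pb}{\mathsf b}
\newcommand{\ps}{\mathsf s}
\newcommand{\pl}{\mathsf l}
\newcommand{\po}{\mathsf o}

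\title{Graph neural networks beyond MSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Recurrent graph neural networks with reals and with floats are known to express the same MSO-definable node properties. We show that over finite directed graphs this result is optimal. It holds for a logic closed under first-order operations and quantifier-free substitutions if and only if every property that is definable in the logic and expressible with reals is already MSO-definable. If the logic is also closed under set quantification, then over graphs of out-degree at most any fixed $\Delta\ge2$ there is a gap. Either floats and linearly many rounds suffice for all these properties, or for every $c$ one of them requires $c$-fold exponentially many rounds and distinct feature vectors, for infinitely many graph sizes.
\end{abstract}

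\section{Introduction}

A recurrent graph neural network (GNN) keeps a feature vector at each node of a directed graph. In every round, a node recomputes its vector from its old vector and those of its successors, and it is accepted if it ever obtains a designated vector. The entries are either reals ($\GNNR$s) or floating-point numbers from a fixed finite system ($\GNNF$s). Reals are stronger in general, as they can count successors without bound and can express undecidable properties. Nevertheless, Ahvonen, Heiman, Kuusisto and Lutz \cite{AHKL} proved that the two models express the same properties among those definable in monadic second-order logic ($\MSO$). We call this the \emph{collapse} relative to $\MSO$. Ahvonen, Heiman and Kuusisto \cite{AHK} gave a second proof, which builds distributed automata by induction on the formula.

In this paper, we determine which logics can take the place of $\MSO$. There appears to be room for improvement, since $\GNNF$s express properties outside $\MSO$. An example is the centre-point property \cite{Kuusisto}: all maximal walks from the node have the same finite length. One might hope to add such a property to $\MSO$ as a generalized quantifier and to add one case to the induction of \cite{AHK}.

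We show that over finite directed graphs this fails for \emph{every} $\GNNR$-expressible property $P$ outside $\MSO$. We give one first-order formula, with a single occurrence of $P$, that turns any $\GNNR$-expressible $P$ into a $\GNNR$-expressible property $P^*$. We prove that $P^*$ is expressible with floats if and only if $P$ is $\MSO$-definable. The lower bound holds even with non-deterministic initialization and with any accepting condition that depends only on the runs at the node. This covers the fixed point and omnipresent conditions of \cite{AHK}. The outcome is a maximality theorem in the spirit of Lindstr\"om \cite{Lindstrom}: no logic closed under first-order operations and quantifier-free substitutions extends the collapse by even one property.

Our second result measures the failure, for logics that are also closed under set quantification and for any fixed out-degree bound $\Delta\ge2$. Suppose that, over these graphs, such a logic defines one $\GNNR$-expressible property outside $\MSO$. Then, for each $c$, it defines a $\GNNR$-expressible property for which every $\GNNR$ needs $c$-fold exponentially many rounds and distinct feature vectors, for infinitely many graph sizes. So for these logics the collapse cannot be restored by letting the precision grow as a fixed elementary function of the graph size.

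Characterizing GNNs relative to a background logic goes back to Barcel\'o et al.\ \cite{Barcelo}; see \cite{KL} for a survey. Recent work on recurrent GNNs concerns the $\mu$-calculus and its fragments \cite{Bollen,Bonet}, which lie inside $\MSO$. The separations of reals from floats in \cite{AHKL} rule out background logics that define particular properties, such as parity of the out-degree. We know of no earlier result that covers arbitrary background logics. Our proofs adapt several known ideas: the power set construction of \cite{AHK}, Karp's bound on how well automata approximate a non-regular language \cite{Karp}, counting with nested sets \cite{Stockmeyer,FG}, and the comparison of a cycle with a long path \cite{Angluin}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\exp_0(x)=x$ and $\exp_{c+1}(x)=2^{\exp_c(x)}$. Multisets are finite and written in double braces. The multiset $\mu_{|k}$ results from $\mu$ by lowering all multiplicities above $k$ to $k$.

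For a finite set $\Pi$ of proposition symbols, a \textbf{$\Pi$-model} is a triple $M=(W,R,V)$ with $W\neq\emptyset$, $R\subseteq W\times W$ and $V\colon W\to\mathcal P(\Pi)$. As in \cite{AHKL}, \emph{all models are finite}. We write $|M|=|W|$, call $V(v)$ the \textbf{label} of $v$, and call $u$ a \textbf{successor} of $v$ if $(v,u)\in R$. A \textbf{pointed model} is a pair $(M,w)$, where $w\in W$ is its \textbf{point}. A \textbf{property} is an isomorphism-closed class of pointed $\Pi$-models. For $\Delta\in\{2,3,\dots\}\cup\{\infty\}$, working \textbf{over out-degree $\Delta$} means restricting all notions to models in which every node has at most $\Delta$ successors. The default is $\Delta=\infty$.

\subsection{Graph neural networks and automata}

A \textbf{counting message passing automaton} ($\CMPA$) is a tuple $\cA=(Q,\pi,\delta,F)$, where $Q$ is a set of states, $\pi$ maps labels to states, $\delta$ maps a state and a multiset of states to a state, and $F\subseteq Q$. Its \textbf{configurations} in $M$ are given by
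\[
g_0(v)=\pi(V(v)),\qquad g_{i+1}(v)=\delta\bigl(g_i(v),\{\{g_i(u)\mid (v,u)\in R\}\}\bigr).
\]
The sequence $(g_i(w))_{i\in\N}$ is the \textbf{run} at $(M,w)$. The automaton \textbf{accepts} $(M,w)$ if this run visits $F$, and it \textbf{expresses} the class of accepted pointed models. It is an $\FCMPA$ if $Q$ is finite, and it has \textbf{bound} $k\geq1$ if always $\delta(q,\mu)=\delta(q,\mu_{|k})$.

A $\GNNR$ is a $\CMPA$ with $Q=\R^d$ and $\delta(q,\mu)=\mathrm{COM}(q,\mathrm{AGG}(\mu))$, where $\mathrm{COM}$ and $\mathrm{AGG}$ are arbitrary functions into $\R^d$. A $\GNNF$ uses a finite floating-point system and a bounded $\mathrm{AGG}$, so it is a bounded $\FCMPA$. We need only the following facts about them.

\begin{theorem}[{\cite[Proposition 3.1, Theorems 3.2 and 3.4]{AHKL}}]\label{thm:known}
$\GNNF$s, bounded $\FCMPA$s and the graded modal substitution calculus $\GMSC$ express the same properties. $\GNNR$s express exactly the properties defined by countable disjunctions of formulae of graded modal logic.
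\end{theorem}

In a \textbf{non-deterministic} automaton \cite{AHK}, $\pi$ gives a non-empty set of states, and the nodes pick their initial states independently. Transitions remain deterministic. The \textbf{behaviour} of a pointed model is the set of all its possible runs. An \textbf{accepting condition} is an arbitrary set of behaviours, and under it a pointed model is accepted if its behaviour belongs to the set. Unless we say otherwise, automata are deterministic and accept by visiting $F$.

\subsection{Logics}

A \textbf{logic} $\cL$ provides for each $\Pi$ a set of formulae, possibly with free variables, that are evaluated in $\Pi$-models. It is \textbf{closed} if
\begin{itemize}
\item it contains the atomic formulae and is closed under renaming of variables, Boolean connectives and first-order quantifiers, and
\item it is closed under \textbf{quantifier-free substitutions}. That is, let $\varphi$ be a $\Pi$-formula, and let $\varepsilon(u,v)$ and $\lambda_p(u)$, $p\in\Pi$, be quantifier-free first-order $\Pi'$-formulae, possibly with further free variables. Then some $\Pi'$-formula says that $\varphi$ holds in the model with the same domain whose edges and labels are defined by $\varepsilon$ and the $\lambda_p$.
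\end{itemize}
It is \textbf{monadically closed} if it also contains the atoms $Xx$ and is closed under quantification over sets of nodes. For instance, first-order logic with any collection of Lindstr\"om quantifiers is closed, and $\MSO$ with any such collection is monadically closed. We say that the \textbf{collapse} holds relative to $\cL$ if every $\cL$-definable property that is expressible by a $\GNNR$ is expressible by a $\GNNF$.

\subsection{Notions on equivalence}

We write $(M,v)\sim_0(M',v')$ if $v$ and $v'$ have the same label. We write $(M,v)\sim_{n+1}(M',v')$ if, in addition, some bijection between their successors relates only $\sim_n$-equivalent nodes. Each $\sim_{n+1}$ refines $\sim_n$, and $\sim$ denotes the intersection of these relations. A property $P$ is \textbf{open} if for each $t\in P$ there is an $n$ such that $t'\sim_n t$ implies $t'\in P$. Open properties are invariant under $\sim$.

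\begin{proposition}\label{prop:open}
Over any out-degree, a property is expressible by a $\GNNR$ if and only if it is open.
\end{proposition}
\begin{proof}
The state of a node in round $n$ depends only on its $\sim_n$-class. Conversely, there are countably many $\sim_n$-classes, and by induction on $n$ each is definable in graded modal logic. An open property is a union of such classes, so Theorem~\ref{thm:known} applies.
\end{proof}

Similarly, a formula $\psi(x,y)$ is \textbf{open} if whenever $M\models\psi(u,v)$, there is an $n$ such that $(M',u')\sim_n(M,u)$ and $(M',v')\sim_n(M,v)$ imply $M'\models\psi(u',v')$. As $M$ is finite, one $n$ serves for all pairs $(u,v)$. We call it a \textbf{modulus} of $\psi$ in $M$.

\section{Maximality of MSO}

We begin by stating the results.

\begin{theorem}\label{thm:main}
For every $\GNNR$-expressible property $P$ there is a $\GNNR$-expressible property $P^*$, over two more proposition symbols, such that $P^*$ is definable in every closed logic that defines $P$, and the following are equivalent.
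\begin{enumerate}
\item $P$ is definable in $\MSO$.
\item $P^*$ is expressible by a $\GNNF$.
\item $P^*$ is expressible by a non-deterministic bounded $\FCMPA$ under some accepting condition.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
The collapse holds relative to a closed logic $\cL$ if and only if every $\cL$-definable, $\GNNR$-expressible property is definable in $\MSO$.
\end{corollary}

\begin{theorem}\label{thm:gap}
Let $\cL$ be monadically closed and $2\le\Delta<\infty$. Over out-degree $\Delta$, exactly one of the following holds.
\begin{enumerate}
\item Every $\cL$-definable, $\GNNR$-expressible property is definable in $\MSO$, and it is expressed by a bounded $\FCMPA$ that accepts its $n$-node members within $O(n)$ rounds.
\item For each $c\in\N$ there is an $\cL$-definable, $\GNNR$-expressible property which, for infinitely many $n$, has an $n$-node member with the following feature. Every $\CMPA$ that expresses the property takes more than $\exp_c(n)$ rounds to accept this member, and more than $\exp_c(n)$ distinct states occur in the model during these rounds.
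\end{enumerate}
\end{theorem}

\subsection{An informal strategy}

We use the Myhill--Nerode equivalence of an open property $P$, in which two pointed models are equivalent if no context placed on top of them tells them apart.
\begin{itemize}
\item If there are finitely many classes and successors need to be counted only up to a threshold, then $P$ is in $\MSO$ (Lemma~\ref{lem:regular}).
\item If there are infinitely many classes, then for infinitely many $m$ we find $m$ inequivalent models that are \emph{small} in terms of $m$ (Proposition~\ref{prop:witness}). The difficulty is that the classes may be realized only by models with cycles, which cannot be built from the leaves up. Openness lets us shrink such models (Lemma~\ref{lem:shrink}).
\item Positive uses of $P$ preserve openness, and they suffice to test equality between $m$ values encoded by these models.
\item For Theorem~\ref{thm:main}, we compare nested sets of values. These outnumber the behaviours available to a finite automaton, since its runs have limited periods.
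\item For Theorem~\ref{thm:gap}, we use the values to measure the length of a path. We obtain a property that holds on a small cycle but fails on a very long path that looks like the cycle.
\end{itemize}

\subsection{Notions on terms and contexts}

In this subsection and the next, we work over a fixed out-degree $\Delta\le\infty$ and fix an open property $P$ over $\Pi$.

Let $a\subseteq\Pi$ and let $t_1,\dots,t_l$ be pointed models, $0\le l\le\Delta$. The pointed model $a(t_1,\dots,t_l)$ consists of disjoint copies of the $t_i$ and a new point, which has label $a$ and an edge to the point of each copy. The order of the arguments is immaterial. These operations preserve each $\sim_n$, and
\begin{equation}\label{eq:unfold}
(M,v)\sim V(v)\bigl((M,u):(v,u)\in R\bigr).
\end{equation}
Given pointed models $s_v$ for the nodes $v$ of $M$, the \textbf{unrolling} of $M$ from $(s_v)_v$ is defined by $s_v^0=s_v$ and $s_v^{n+1}=V(v)(s_u^n:(v,u)\in R)$. By induction,
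\begin{equation}\label{eq:unroll}
s_v^{n+1}\sim_n(M,v).
\end{equation}

A \textbf{context} is an expression obtained from the symbol $\Box$ by finitely many \textbf{steps} $C\mapsto a(C,t_1,\dots,t_l)$, where $l<\Delta$ and the \textbf{side arguments} $t_i$ are pointed models. Replacing $\Box$ by $t$ gives the pointed model $C[t]$. We say that $C$ \textbf{separates} $s$ and $t$ if exactly one of $C[s]$ and $C[t]$ is in $P$, and we write $s\equiv t$ if no context does. The relation $\equiv$ contains $\sim$, and $P$ is a union of its classes. It is preserved by the operations, as one sees by replacing one argument at a time.

A \textbf{term} over a model $G$ is an expression built with the operations from the nodes of $G$, which serve as constants. The constant $v$ denotes $(G,v)$, so every term denotes a pointed model. A \textbf{$G$-context} is a context whose side arguments are terms over $G$. The \textbf{height} of a term or $G$-context is its nesting depth of operations. For terms $s$ and $t$, we write $s\equiv_Gt$ if no $G$-context separates them. This relation also contains $\sim$ on terms and is preserved by the operations. Its number of classes is denoted by $\iota(G)\le\infty$. The \textbf{width} of $G$ is the number of distinct sets of successors of its nodes.

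We call $P$ \textbf{regular} if the following conditions hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item The relation $\equiv$ has finitely many classes.
\item For each $t$ there is a $k$ such that, for all $a,s_1,\dots,s_l$, the $\equiv$-class of $a(t,\dots,t,s_1,\dots,s_l)$ is the same for every number $n\ge k$ of copies of $t$.
\end{enumerate}
For finite $\Delta$, condition (R2) holds trivially with $k=\Delta$.

\subsection{Auxiliary results}

The first lemma includes the collapse of \cite{AHKL}. Its automaton is the power set construction of \cite{AHK}, which we repeat in order to count the rounds.

\begin{lemma}\label{lem:regular}
The open property $P$ is $\MSO$-definable if and only if it is regular. In that case it is expressed by a bounded $\FCMPA$ that accepts each $(M,w)\in P$ within $O(|M|)$ rounds.
\end{lemma}
\begin{proof}
We use standard facts on equivalence with respect to $\MSO$-sentences of a fixed quantifier rank; see \cite{Makowsky,EGT}. It has finitely many classes. It is preserved by disjoint unions and by quantifier-free redefinitions of the relations. The disjoint unions of $n$ copies of a structure are all equivalent once $n$ is large. Now mark points by a unary predicate. Then $a(t_1,\dots,t_l)$ is a quantifier-free redefinition of the disjoint union of the $t_i$ and one specially marked node. So if $P$ is in $\MSO$, then equivalence for a suitable rank refines $\equiv$, and (R1) and (R2) follow.

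Conversely, let $P$ be regular and let $Q$ be the set of $\equiv$-classes. Let $\delta(a,\mu)$ be the class of $a(t_1,\dots,t_l)$, where $\mu$ is the multiset of the classes of the $t_i$. Applying (R2) to one member of each class gives a $k\geq1$ with $\delta(a,\mu)=\delta(a,\mu_{|k})$. Call a map $\rho\colon W\to Q$ on a model $M$ \emph{consistent} if
\[
\rho(v)=\delta\bigl(V(v),\{\{\rho(u)\mid(v,u)\in R\}\}\bigr)\quad\text{for all }v\in W.
\]
We claim that $(M,w)\in P$ if and only if $\rho(w)\subseteq P$ for every consistent $\rho$. This condition is expressible in $\MSO$, because $Q$ is finite and $\delta$ counts only up to $k$.

By \eqref{eq:unfold}, the map sending $v$ to the class of $(M,v)$ is consistent, which proves the implication from right to left. For the other implication, let $(M,w)\in P$ and let $\rho$ be consistent. Unroll $M$ from any $s_v\in\rho(v)$. By consistency, $s_v^n\in\rho(v)$ for all $n$. By \eqref{eq:unroll} and openness, $s_w^n\in P$ for large $n$. Hence $\rho(w)\subseteq P$.

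In the automaton, a node $v$ stores its label and a subset of $Q$, initially $Q$. Its next set consists of all $\delta(V(v),\mu)$ such that $\mu$ picks one element from the set of each successor. A state is accepting if all classes in its set are contained in $P$. This automaton has bound $k|Q|$. Indeed, among at least $k|Q|$ successors with the same set, some class is picked at least $k$ times, and a further successor may repeat it. Among more than $k|Q|$, some class is picked more than $k$ times, and one such pick may be dropped.

By induction, the set at $v$ always contains the class of $(M,v)$, and each class it contains in round $n+1$ has a member that is $\sim_n$-equivalent to $(M,v)$. As $P$ is open, the automaton expresses $P$. The update is monotone and starts from $Q$, so the sets only shrink. Thus the configuration is stable after $|Q||M|$ rounds.
\end{proof}

The next lemma replaces a model by a small one without losing distinctions. Merging equivalent nodes may create cycles and change the classes of the nodes. The lost classes, however, reappear among the terms.

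\begin{lemma}\label{lem:shrink}
If $\iota(G)=r<\infty$, then there is a model $H$ of width at most $r$ such that $|H|\le\Delta r$ and $\iota(H)\ge r$.
\end{lemma}
\begin{proof}
Let the nodes $v_1,\dots,v_{r'}$, where $r'\le r$, represent the $\equiv_G$-classes that contain constants. Define $\gamma(v)$ by $v\equiv_Gv_{\gamma(v)}$. Let $D$ be the maximum of $1$ and the out-degrees in $G$. The model $H$ has the domain $[r']\times[D]$. The node $(i,e)$ has the label of $v_i$. It has an edge to $(j,e')$ if $v_i$ has at least $e'$ successors $u$ with $\gamma(u)=j$. So $(i,e)$ has the same out-degree as $v_i$, and the bounds on width and size hold.

Unroll $G$ from the constants $s_v=(\gamma(v),1)$ to get terms $s_v^n$ over $H$. Unroll $H$ from the constants $t_{(i,e)}=v_i$ to get terms $t_x^\ell$ over $G$. For a term $T$ over $G$, let $T^n$ result from $T$ by replacing each constant $v$ by $s_v^n$. Let $T^{n,\ell}$ result from $T^n$ by replacing each constant $x$ by $t_x^\ell$. By \eqref{eq:unroll},
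\[
T^{n+1}\sim_nT\qquad\text{and}\qquad T^{n,\ell+1}\sim_\ell T^n.
\]
By \eqref{eq:unfold} and induction on $\ell$, we have $t_{(i,e)}^\ell\equiv_Gv_i$. By \eqref{eq:unfold} and induction on $n$, it follows that $v^{n,\ell}\equiv_Gv$ for every constant $v$. Hence $T^{n,\ell}\equiv_GT$.

We now use openness twice. If $T\in P$, then $T^n\in P$ for all large $n$. If $T^n\in P$ for some $n$, then $T^{n,\ell}\in P$ for large $\ell$, and so $T\in P$. Thus, for each $T$ and all sufficiently large $n$,
\[
T^n\in P\iff T\in P.
\]
Choose $r$ terms over $G$ and finitely many $G$-contexts that separate them pairwise. Take an $n$ that is large enough for each $C[t]$ formed from these. Replacing every constant $v$ by $s_v^n$ gives $r$ terms over $H$ that are pairwise separated by $H$-contexts.
\end{proof}

The terms just obtained can be very high. We reduce their height by a version for terms of Karp's bound \cite{Karp}.

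\begin{lemma}\label{lem:karp}
Let $\iota(G)\ge r\ge2$. For some $m\ge r$, there are $m$ terms over $G$ of height at most $2m^2$ that are pairwise separated by $G$-contexts of height at most $2m^2$.
\end{lemma}
\begin{proof}
Let $A$ be the set of terms of height at most $r^2$. For arbitrary terms, write $s\approx_jt$ if they are not separated by any context with at most $j$ steps and with side arguments in $A$. Such contexts have height at most $r^2+j$. If at least $r$ classes of $\approx_r$ meet $A$, we take $m=r$.

Otherwise, $\approx_j$ and $\approx_{j+1}$ coincide on $A$ for some $j<r$. Let $Q$ be the set of $\approx_j$-classes that meet $A$, so that $|Q|<r$. Suppose that $s_i,t_i\in A$ and $s_i\approx_jt_i$ for all $i$. Then $s_i\approx_{j+1}t_i$, and replacing one argument at a time gives $a(s_1,\dots,s_l)\approx_ja(t_1,\dots,t_l)$.

We can therefore define a map $\kappa$ from terms to $Q$ as follows. A constant is mapped to its class. The term $a(t_1,\dots,t_l)$ is mapped to the class of $a(s_1,\dots,s_l)$, where $s_i\in\kappa(t_i)\cap A$, provided this class is in $Q$. If it is not, the term is mapped to a fixed element of $Q$. Then $t\in\kappa(t)$ for $t\in A$, and $\kappa(s)=\kappa(t)$ implies $\kappa(C[s])=\kappa(C[t])$ for every $G$-context $C$.

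Each class in $Q$ lies inside $P$ or outside $P$. Call a term $T$ \emph{wrong} if $T$ and $\kappa(T)$ lie on different sides. If no term were wrong, we would have $\iota(G)\le|Q|<r$. Let $T$ be a wrong term with the fewest symbols. It is not in $A$, so its height $h$ exceeds $r^2$.

Following a longest branch, write $T=C_i[T_i]$ for $i\in[h]$, where the subterms $T_i$ are nested and $T_i$ has height $i$. At least $m=\lceil h/r\rceil\ge r$ of the $T_i$ have the same $\kappa$-value. Let $T_i$ and $T_{i'}$ be two of them, with $i<i'$. The term $C_{i'}[T_i]$ has the same $\kappa$-value as $T$. It has fewer symbols, so it is not wrong. Hence $C_{i'}$ separates $T_i$ and $T_{i'}$. All these terms and contexts have height at most $h\le rm\le m^2$.
\end{proof}

We combine the two lemmas into an equality test that asks only for membership in $P$, never for non-membership. For $i\in[m]$, write $\bar\imath=m+1-i$.

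\begin{proposition}\label{prop:witness}
Suppose that \textup{(R1)} fails. For infinitely many $m$ there are a model $G$ of width at most $m$ with $|G|\le\Delta m$, terms $t_1,\dots,t_m$ over $G$, and sets $\cC_1,\dots,\cC_m$ of at most $m^2$ $G$-contexts each, such that all these terms and contexts have height at most $2m^2$ and, for all $i,j\in[m]$,
\begin{equation}\label{eq:test}
i=j\iff C[t_j]\in P\text{ for all }C\in\cC_i\ \text{ and }\ C[t_{\bar\jmath}]\in P\text{ for all }C\in\cC_{\bar\imath}.
\end{equation}
\end{proposition}
\begin{proof}
We first find, for arbitrarily large $r$, a model $G$ of width at most $r$ with $|G|\le\Delta r$ and $\iota(G)\ge r$. A model with $\iota(G)=\infty$ serves for every $r\ge|G|$. If there is none, then by Lemma~\ref{lem:shrink} it suffices to show that $\iota$ is unbounded. Take $r$ pairwise inequivalent pointed models and finitely many contexts separating them. Let $G$ be the disjoint union of these models and all side arguments. Each of them is $\sim$-equivalent to a constant of $G$, so $\iota(G)\ge r$.

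Lemma~\ref{lem:karp} now gives an $m\ge r$, terms $t_1,\dots,t_m$ and a set $\cC$ of at most $m^2$ separating contexts. The sets $\cC_i=\{C\in\cC\mid C[t_i]\in P\}$ are pairwise distinct. Number the terms so that $|\cC_1|\le\dots\le|\cC_m|$. Then $\cC_i\subseteq\cC_j$ implies $i\le j$. The right-hand side of \eqref{eq:test} says that $\cC_i\subseteq\cC_j$ and $\cC_{\bar\imath}\subseteq\cC_{\bar\jmath}$, which holds exactly when $i=j$.
\end{proof}

It remains to ask whether $C[t]\in P$ from inside a model. Let $\ph$ be a new proposition symbol. For a context $C$, let $\widehat C$ result from replacing $\Box$ by one node that has label $\{\ph\}$ and no successors. Let $M$ be a model over a superset of $\Pi\cup\{\ph\}$, and let $y$ be one of its nodes. For each node $u$, put $u^y=y$ if $\ph\in V(u)$, and $u^y=u$ otherwise. Let $M_y$ be the $\Pi$-model on the same domain in which $u$ has the label $V(u^y)\cap\Pi$ and the successors of $u^y$. Define
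\[
M\models\theta(x,y)\iff(M_y,x)\in P.
\]

\begin{lemma}\label{lem:theta}
The formula $\theta$ is open, and it is expressible in every closed logic that defines $P$. Suppose that, ignoring symbols outside $\Pi\cup\{\ph\}$, we have $(M,x)\sim\widehat C$ and $(M,y)\sim t$ for a pointed $\Pi$-model $t$. Then $M\models\theta(x,y)$ if and only if $C[t]\in P$.
\end{lemma}
\begin{proof}
The edges of $M_y$ are defined by $(\ph u\land Ryv)\lor(\neg\ph u\land Ruv)$, and its labels are defined likewise. So $\theta$ is a quantifier-free substitution instance of a formula for $P$.

We claim that $(M,u)\sim_n(M',u')$ and $(M,y)\sim_n(M',y')$ imply $(M_y,u)\sim_n(M'_{y'},u')$. The nodes $u$ and $u'$ agree on $\ph$, so $u^y$ and $(u')^{y'}$ are $\sim_n$-equivalent in $M$ and $M'$. They thus have the same label. If $n>0$, their successors are matched by a bijection that respects $\sim_{n-1}$, and the claim follows by induction. As $P$ is open, so is $\theta$.

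By the claim, the last assertion only needs to be checked when $M$ is the disjoint union of $\widehat C$ and $t$. There the $\ph$-node receives the label and the successors of the point of $t$, so $(M_y,x)\sim C[t]$.
\end{proof}

\subsection{The lower bound for closed logics}

In this subsection $\Delta=\infty$. A sequence $(q_i)_{i\in\N}$ is \textbf{$N$-periodic} if $q_{i+N}=q_i$ for all $i\ge N$. It is then also $N'$-periodic for every positive multiple $N'$ of $N$. Item 2 below is the usual bound on periods in a cascade of finite automata.

\begin{lemma}\label{lem:runs}
Let $\cA$ be a non-deterministic $\FCMPA$ with $q$ states.
\begin{enumerate}
\item In a model of width at most $m$, all runs are $(q^{qm})!$-periodic. In particular, every behaviour is finite.
\item If all runs at $t_1,\dots,t_l$ are $N$-periodic, then all runs at $a(t_1,\dots,t_l)$ are $(q+1)!\,N$-periodic.
\item The behaviour of $a(t_1,\dots,t_l)$ is determined by $a$ and the behaviours of the $t_i$.
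\item If $\cA$ has bound $k$ and there are $r$ runs at $t$, then $a(t,\dots,t,s_1,\dots,s_l)$ has the same behaviour for every number $n\ge kr$ of copies of $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Fix the initial configuration. Nodes with the same successors and the same initial state agree forever. There are at most $qm$ such groups, so at most $q^{qm}$ configurations occur. Both the preperiod and the period are therefore at most $q^{qm}$.

2. Fix the runs at the $t_i$. There is a map $f$ on states that, for every $j\ge1$, takes the state of the new point in round $jN$ to its state in round $(j+1)N$. Let $e=(q+1)!$. After $e-1\ge q$ iterations, $f$ has reached a cycle, whose length divides $e$. So the states in rounds $eN$ and $2eN$ agree. From these two rounds on, the point receives the same sequence of multisets.

3. The arguments are disjoint and have no edges to the new point. Their runs can thus be chosen independently. Together with the initial state of the point, they determine its run.

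4. The $n$ copies contribute a multiset $\mu$ of $n$ runs, and only $\mu_{|k}$ affects the point. For every $n\ge kr$, the possible values of $\mu_{|k}$ are exactly the multisets of runs whose largest multiplicity is $k$.
\end{proof}

We can now prove the first main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:open}, $P$ is open. Let $\pb$ be a second new symbol. Put $\theta_0=\theta$ and
\[
\theta_{j+1}(x,y)=\forall x'\bigl(Rxx'\to\exists y'(Ryy'\land(\pb x'\leftrightarrow\pb y')\land\theta_j(x',y'))\bigr).
\]
Let $P^*$ be the property defined by
\[
\Phi(z)=\exists x\exists y\bigl(Rzx\land Rzy\land\pb x\land\neg\pb y\land\theta_6(x,y)\bigr).
\]
By Lemma~\ref{lem:theta}, it is definable in every closed logic that defines $P$. If $n$ is a modulus of $\theta_j$ in a model, then $n+1$ is a modulus of $\theta_{j+1}$ there, and the same reasoning applies to $\Phi$. So $P^*$ is open and hence expressible by a $\GNNR$.

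If $P$ is in $\MSO$, then so is $P^*$, and Lemma~\ref{lem:regular} and Theorem~\ref{thm:known} give a $\GNNF$ for $P^*$. Thus item 1 implies item 2. Clearly item 2 implies item 3. Assume now that $\cA$ is an automaton as in item 3, with $q$ states. By Lemma~\ref{lem:regular}, it suffices to show that $P$ is regular.

\medskip\noindent\emph{Condition \textup{(R2)}.}
Write $\emptyset^j(t)$ for the result of applying the unary operation with empty label $j$ times to $t$. By Lemma~\ref{lem:theta}, for each context $C$ and each pointed $\Pi$-model $t$,
\[
C[t]\in P\iff\emptyset\bigl(\{\pb\}(\emptyset^5(\widehat C)),\ \emptyset^6(t)\bigr)\in P^*.
\]
By Lemma~\ref{lem:runs}(3), pointed $\Pi$-models with the same behaviour are therefore $\equiv$-equivalent. Now (R2) follows from Lemma~\ref{lem:runs}(4).

\medskip\noindent\emph{Condition \textup{(R1)}.}
Suppose that it fails, and take $m\ge8$, $G$, $t_i$ and $\cC_i$ from Proposition~\ref{prop:witness}. A superscript $\pb$ on a model means that $\pb$ is added to all its labels. For $j\in[6]$ we construct an index set $I_j$ and pointed models $X^j_i$ and $Y^j_i$, $i\in I_j$. In any model built from them by the operations, $\theta_j$ will hold between the points of $X^j_i$ and $Y^j_{i'}$ exactly when $i=i'$.

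Let $I_1=[m]$ and
\[
X^1_i=\emptyset\bigl(\widehat C:C\in\cC_i;\ \ \widehat C^{\pb}:C\in\cC_{\bar\imath}\bigr),\qquad Y^1_i=\emptyset(t_i,t_{\bar\imath}^{\pb}).
\]
These are as required by \eqref{eq:test} and Lemma~\ref{lem:theta}. Let $I_{j+1}$ consist of the subsets of $I_j$ of size $\lfloor|I_j|/2\rfloor$, and put
\[
X^{j+1}_S=\emptyset(X^j_i:i\in S),\qquad Y^{j+1}_S=\emptyset(Y^j_i:i\in S).
\]
Then $\theta_{j+1}$ holds between $X^{j+1}_S$ and $Y^{j+1}_{S'}$ exactly when $S\subseteq S'$, that is, when $S=S'$. Since $|I_{j+1}|\ge2^{|I_j|/2}$, induction gives $|I_j|\ge4\exp_{j-1}(m/4)$.

For $S\in I_6$, let $Z_S$ be $X^6_S$ with $\pb$ added at its point only. Then $\emptyset(Z_S,Y^6_{S'})\in P^*$ if and only if $S=S'$. By Lemma~\ref{lem:runs}(3), the models $Y^6_S$ have pairwise distinct behaviours. So they have more than $\exp_5(m/4)$ behaviours in total.

On the other hand, each $Y^6_S$ is built from constants of $G$ and $G^{\pb}$ by operations nested at most $2m^2+6$ deep. By Lemma~\ref{lem:runs}(1) and (2), all its runs are $N$-periodic for
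\[
N=(q^{qm})!\cdot\bigl((q+1)!\bigr)^{2m^2+6}\le\exp_2(O(m)),
\]
where the constant depends only on $q$. There are at most $q^{2N}$ such sequences, and hence at most $2^{q^{2N}}\le\exp_4(O(m))$ sets of them. For large $m$, this is less than $\exp_4(2^{m/4})=\exp_5(m/4)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Suppose that the collapse holds relative to $\cL$, and let $P$ be $\cL$-definable and $\GNNR$-expressible. Then so is $P^*$. Hence $P^*$ is expressible by a $\GNNF$, and $P$ is in $\MSO$ by Theorem~\ref{thm:main}. The converse is the collapse relative to $\MSO$.
\end{proof}

The argument for (R1) did not use the bound of $\cA$. For example, let $P$ be the centre-point property, which is definable in $\GMSC$ \cite{Kuusisto,AHKL}. Directed paths $s$ and $t$ of different lengths are separated by the context $\emptyset(\Box,s)$, so (R1) fails. Thus no $\FCMPA$ expresses $P^*$, even with unbounded counting, although $P^*$ is decidable in polynomial time.

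\subsection{The gap for bounded out-degree}

We now work over a finite out-degree $\Delta\ge2$ and fix $c\ge1$. We first describe how set quantifiers can say that a sequence is long, using an equality test only positively.

Let $n\ge1$ and let $E$ be a binary relation on $[n]$. A \textbf{division} of $[n]$ consists of partitions $\cB_0,\dots,\cB_{c+1}$ of $[n]$ into intervals, called \textbf{blocks}, and of a set of \textbf{selected} blocks in each of $\cB_0,\dots,\cB_{c-1}$. We require that $\cB_0$ consists of the singletons, that each $\cB_j$ refines $\cB_{j+1}$, and that $\cB_{c+1}=\{[n]\}$. The \textbf{children} of a block of $\cB_{j+1}$ are the blocks of $\cB_j$ that it contains.

Define relations $E_j$ on $\cB_j$ for $j\le c$. The relation $E_0$ is $E$. The relation $E_{j+1}(I,J)$ holds if for each selected child $I'$ of $I$ there is a selected child $J'$ of $J$ with $E_j(I',J')$, and for each selected child $J'$ of $J$ there is such an $I'$. A \textbf{repetition} is a pair of distinct blocks $I,J\in\cB_j$, for some $j\le c$, that are children of the same block, do not contain $n$, and satisfy $E_j(I,J)$. We call $([n],E)$ \textbf{long} if every division has a repetition.

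\begin{lemma}\label{lem:long}
\leavevmode
\begin{enumerate}
\item If $([n],E)$ is long, $n\le n'$ and $E\subseteq E'$, then $([n'],E')$ is long.
\item Suppose that there is a map $\chi$ from $[n]$ to a set of size $r$ such that $\chi(i)=\chi(i')$ implies $E(i,i')$. If $n>\prod_{j=0}^c(\exp_j(r)+1)$, then $([n],E)$ is long.
\item If $n=\prod_{j=0}^c\exp_j(m)$ and $E$ is congruence modulo $m$, then $([n],E)$ is not long.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Restrict a division of $[n']$ to $[n]$ and take a repetition there. Its two blocks do not contain $n$, so the restriction has changed neither them nor their descendants. As $E_j$ is monotone in $E$, they form a repetition of the original division.

2. Give the block $\{i\}\in\cB_0$ the \emph{value} $\chi(i)$. For $j<c$, let the value of a block of $\cB_{j+1}$ be the set of the values of its selected children. There are $\exp_j(r)$ possible values in $\cB_j$, and blocks with equal values are $E_j$-related. In a division without repetitions, each block of $\cB_{j+1}$ thus has at most $\exp_j(r)+1$ children. This contradicts the bound on $n$.

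3. Define values from $\chi(i)=i\bmod m$. Now $E_j$ is exactly equality of values. Give each block of $\cB_{j+1}$ precisely $\exp_j(m)$ children. We make the selections level by level so that these children take every possible value once. For $j=0$ this is automatic. If the children of a block take all values, then the selection can give that block any prescribed value, so we can continue on the next level. The resulting division has no repetition.
\end{proof}

Let $P$ be open, and let $\theta$ be as in Lemma~\ref{lem:theta}. Besides $\ph$, we use new symbols $\pb$, $\pl$, $\po$ and $\ps$. A \textbf{link walk} from $x$ is a walk $x,z_1,z_2,\dots$ with at least one step in which all $z_i$ satisfy $\pl$. An \textbf{item} of $x$ is a node that does not satisfy $\pl$ and is a successor of the last node of a finite link walk from $x$. Let $\eta(x,y)$ say that
\begin{itemize}
\item there is no infinite link walk from $x$, and
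\item for each item $x'$ of $x$ with $\po x'$, there is an item $y'$ of $y$ with $\neg\po y'\land(\pb x'\leftrightarrow\pb y')\land\theta(x',y')$.
\end{itemize}
A node $x$ is \textbf{good} if $\eta(x,x)$ holds and exactly one successor of $x$ satisfies $\ps$. The \textbf{spine} of $(M,w)$ is the maximal sequence $x_1,x_2,\dots$ of good nodes in which $x_1=w$ and $x_{i+1}$ is the $\ps$-successor of $x_i$. It may be empty, finite or infinite. A non-empty prefix $x_1,\dots,x_n$ of the spine is called long if $[n]$ with the relation $\{(i,j)\mid M\models\eta(x_i,x_j)\}$ is long. Let $P_c$ be the class of pointed models whose spine is infinite, or finite and long.

\begin{lemma}\label{lem:Pc}
The property $P_c$ is open, and it is definable in every monadically closed logic that defines $P$.
\end{lemma}
\begin{proof}
Set quantifiers express reachability along a definable relation, as well as the existence of an infinite walk. Hence $\eta$, goodness, the set of spine nodes and infinity of the spine are definable from $\theta$. The nodes of a finite spine are distinct, as a repeated node would make the spine periodic, and their order is definable by reachability. A division is given by a fixed number of sets, namely the first nodes of the blocks and of the selected blocks on each level. The relations $E_j$ and the existence of a repetition are first-order definable from these sets, the order and $\eta$. This proves definability.

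Next we show that $\eta$ is open. Let $M\models\eta(x,y)$ and let $n$ be a modulus of $\theta$ in $M$. Let $\tilde x$ and $\tilde y$ be nodes of a model $M'$ that are $\sim_{n+|M|+1}$-equivalent to $x$ and $y$, respectively. Walks of at most $|M|+1$ steps from corresponding nodes can be matched, in both directions, by walks with the same labels and $\sim_n$-equivalent ends. No link walk from $x$ has $|M|+1$ steps, since it would repeat an $\pl$-node. The same is therefore true of $\tilde x$, and each item of $\tilde x$ is $\sim_n$-equivalent to an item of $x$. Each item of $y$ is witnessed by a walk of at most $|M|+1$ steps, so it is $\sim_n$-equivalent to an item of $\tilde y$. Thus $M'\models\eta(\tilde x,\tilde y)$.

Finally, let $(M,w)\in P_c$. Its spine has a long prefix $x_1,\dots,x_n$. For an infinite spine, this follows from Lemma~\ref{lem:long}(2) with $\chi(i)=x_i$, because good nodes satisfy $\eta(x,x)$. Let $\ell\ge1$ be a modulus of $\eta$ in $M$, and let $(M',w')\sim_{n+\ell}(M,w)$. A node that is $\sim_\ell$-equivalent to a good node of $M$ is good. By induction, the spine of $(M',w')$ thus begins with nodes $x'_1,\dots,x'_n$ such that $(M',x'_i)\sim_{n+\ell+1-i}(M,x_i)$. So $\eta(x_i,x_j)$ implies $\eta(x'_i,x'_j)$. By Lemma~\ref{lem:long}(1), this spine is infinite or long.
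\end{proof}

With this lemma we obtain the second main result.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The two alternatives clearly exclude each other. Suppose that the first one fails. By Lemma~\ref{lem:regular}, some open $\cL$-definable property $P$ is not regular. As $\Delta$ is finite, it violates (R1). Let $c\ge4$. The property $P_c$ is $\cL$-definable and $\GNNR$-expressible by Lemma~\ref{lem:Pc}. We show that it satisfies the second alternative with $c-4$ in place of $c$.

Take a large $m$ and the objects of Proposition~\ref{prop:witness}. As before, superscripts add symbols to all labels of a model. For $i\in[m]$, consider the pointed models
\[
\widehat C^{\po}\ \ (C\in\cC_i),\qquad\widehat C^{\po,\pb}\ \ (C\in\cC_{\bar\imath}),\qquad t_i,\qquad t_{\bar\imath}^{\pb}.
\]
Let $L_i$ consist of disjoint copies of these and a directed path of nodes with label $\{\pl\}$. The path has one node for each copy, with an edge to the point of that copy. If the only $\pl$-successors of $x$ and $y$ are the first path nodes of $L_i$ and $L_j$, respectively, then \eqref{eq:test} and Lemma~\ref{lem:theta} show that $\eta(x,y)$ holds exactly when $i=j$.

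Let $M$ consist of $L_1,\dots,L_m$ and a directed cycle $x_1,\dots,x_m$ of nodes with label $\{\ps\}$, where $x_i$ also has an edge to the first path node of $L_i$. The spine of $(M,x_1)$ is infinite, so $(M,x_1)\in P_c$.

Put $N=\prod_{j=0}^c\exp_j(m)$. Obtain $M'$ by replacing the cycle by a directed path $x'_1,\dots,x'_{N+1}$ of nodes with label $\{\ps\}$. For $j\le N$, the node $x'_j$ also has an edge to the first path node of the $L_i$ with $i\equiv j\pmod m$. The node $x'_{N+1}$ has no successors. The spine of $(M',x'_1)$ is $x'_1,\dots,x'_N$, so $(M',x'_1)\notin P_c$ by Lemma~\ref{lem:long}(3).

Both models have out-degree at most $\Delta$, and $(M,x_1)\sim_N(M',x'_1)$. Hence a $\CMPA$ that expresses $P_c$ takes more than $N\ge\exp_c(m)$ rounds to accept $(M,x_1)$.

It remains to compare this with $n=|M|$. A term or context of height at most $2m^2$ has at most $\Delta^{2m^2+1}$ symbols, and each symbol contributes at most $\Delta m$ nodes. Each $L_i$ contains at most $2m^2+2$ terms and contexts. So $m\le n\le2^{O(m^2)}$, and $n\le\exp_2(m)$ for large $m$. The number of rounds therefore exceeds $\exp_{c-2}(n)$.

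The configurations up to the first accepting round are pairwise distinct, since otherwise the computation would cycle without accepting. If $q$ states occur in them, then $q^n>\exp_{c-2}(n)$. For $y=\exp_{c-4}(n)\ge n\ge4$ we have $y^n\le2^{y^2}\le2^{2^y}=\exp_{c-2}(n)$. Hence $q>\exp_{c-4}(n)$. As $m$ can be taken arbitrarily large, this holds for infinitely many $n$.
\end{proof}

\section{Conclusion}

Over finite directed graphs, the collapse of reals to floats holds relative to a closed logic exactly when that logic defines no $\GNNR$-expressible property outside $\MSO$. For monadically closed logics and each finite out-degree bound $\Delta\ge2$, any failure of the collapse exceeds every fixed tower of exponentials, both in rounds and in states. Our arguments use that models are finite and that messages travel along edges in one direction only. They do not cover infinite models, undirected graphs or global readout. We also leave open whether Corollary~\ref{cor:main} holds over bounded out-degree for logics without set quantifiers.

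\end{document}
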